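\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Ee}{\mathbf{E}}
\DeclareMathOperator{\Pp}{\mathbf{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asm}{Assumption}

\title{The number and the distribution of outliers in the weight matrices of trained deep networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
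\maketitle

\begin{abstract}
Weight matrices of trained Deep Neural Networks are commonly modeled as the sum of an i.i.d.\ matrix and an independent signal whose number of spikes grows with the width $N$. We derive this model from the training dynamics and find the law of growth. Consider a fully connected network of any depth in the mean-field scaling, trained by noisy stochastic gradient descent for any fixed time. We prove that each hidden weight matrix has asymptotically $\mathrm{const}\cdot N^{2/7}$ outliers if the activation is bounded and piecewise linear, and $\mathrm{const}\cdot N^{1/4}$ outliers if it is a smooth sigmoid. The outliers have an explicit limiting distribution with a power tail, which does not depend on the data, the loss or the depth. Marchenko--Pastur pruning changes the trained network by $O(N^{-1/2})$, uniformly in the input.
\end{abstract}

\section{Introduction}

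Random Matrix Theory (RMT) describes the spectrum of a large matrix made of noise and a given signal. In recent years it has been applied to Deep Neural Networks (DNNs), where the noise comes from the initialization and the signal from training. Here, however, the signal is not given. It is produced by a nonlinear algorithm that reads the noise at every step, and it has to be found before RMT can be used.

\subsection{Formulation of the problem}

For a matrix or a compact operator $A$, let $s_1(A)\ge s_2(A)\ge\dots$ be its singular values, and let
\[
\cN(\lambda,A)=\#\{j: s_j(A)>\lambda\}.
\]
The standard model of a trained weight matrix, going back to Martin and Mahoney \cite{MM}, is the $M\times N$ matrix
\begin{equation}\label{model}
W=\frac1{\sqrt N}R+S,\qquad M/N\to y\in(0,\infty),
\end{equation}
where $R$ has centered i.i.d.\ entries of variance $\sigma^2$. The singular values of the first term fill the Marchenko--Pastur (MP) bulk, whose right edge is $\lambda_+=\sigma(1+\sqrt y)$. Singular values of $W$ that stay to the right of the bulk are called \emph{outliers}. For a generic $S$ of fixed rank, Benaych-Georges and Nadakuditi \cite{BGN} showed that a singular value $\theta$ of $S$ creates an outlier when $\theta>\theta_*=\sigma y^{1/4}$, and that this outlier tends to
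\begin{equation}\label{Phi}
\Phi(\theta)=\theta^{-1}\sqrt{(\theta^2+\sigma^2)(\theta^2+y\sigma^2)}.
\end{equation}
We denote by $\omega\colon[\lambda_+,\infty)\to[\theta_*,\infty)$ the inverse of $\Phi$.

Perturbations of growing rank were studied by P\'ech\'e \cite{Pe} and Huang \cite{Hu}. Afanasiev, Berlyand and Kiyashko \cite{ABK} considered symmetric matrices with a signal of full rank. They assume that the number $r$ of spikes satisfies $1\ll r\ll N$ and that the spikes have a limiting distribution, and they describe the resulting outliers. Shmalo \cite{Sh} treated rectangular matrices and their singular vectors. All these works take $S$ as an input. Our aim is to determine it.

Consider a network with $L\ge2$ hidden layers of widths $N_1,\dots,N_L$. On an input vector $x$ it computes
\begin{equation}\label{forward}
z^1_i=b^1_i+w_i\cdot x,\quad
z^l_i=b^l_i+\frac1{N_{l-1}}\sum_jW^l_{ij}h^{l-1}_j,\quad
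h^l_i=\phi(z^l_i),\quad
f=\frac1{N_L}\sum_ia_ih^L_i .
\end{equation}
The output weights $a_i$ and the output $f$ may be vectors. We call $W^2,\dots,W^L$ the \emph{hidden matrices}. The loss is $\sum_{x\in\mathcal X}\ell_x(f(x))$, where the training set $\mathcal X$ consists of $n$ distinct points. Backpropagation computes, again as functions of $x$,
\begin{equation}\label{backward}
e=\nabla\ell_x(f),\qquad p^L_i=a_i\cdot e,\qquad d^l_i=p^l_i\,\phi'(z^l_i),\qquad
p^{l-1}_j=\frac1{N_l}\sum_iW^l_{ij}d^l_i .
\end{equation}
One step of noisy stochastic gradient descent (SGD) draws $x$ uniformly from $\mathcal X$ and makes the update
\begin{equation}\label{SGD}
\begin{aligned}
W^l_{ij}&\leftarrow W^l_{ij}-\eta n\,d^l_ih^{l-1}_j+\beta\sqrt\eta\,G,
&\qquad b^l_i&\leftarrow b^l_i-\eta n\,d^l_i+\beta\sqrt\eta\,G,\\
w_i&\leftarrow w_i-\eta n\,d^1_i\,x+\beta\sqrt\eta\,G,
&a_i&\leftarrow a_i-\eta n\,e\,h^L_i .
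\end{aligned}
\end{equation}
Each $G$ is a new independent standard Gaussian variable or vector. The state at time $t$ is the state after $\lfloor t/\eta\rfloor$ steps. This is the mean-field scaling of \cite{NP,PN}, with noise added as in \cite{MMN}. We fix a training time $T>0$ and make three assumptions.

\begin{asm}\label{a1}
The gradients $\nabla\ell_x$ are bounded and Lipschitz. The activation $\phi$ is not constant, $\phi'\in L^1(\R)$, and one of the following holds.
\begin{itemize}
\item[\rm(PL)] $\phi$ is continuous and piecewise linear with finitely many corners, so that $\phi'=\sum_c\kappa_c\one_{(c,\infty)}$.
\item[\rm(SM)] $\phi\in C^3$, and $\phi',\phi'',\phi'''$ are bounded.
\end{itemize}
\end{asm}

\begin{asm}\label{a2}
The widths tend to infinity, their ratios have positive finite limits, $\eta=O(1/N_1)$, and $\beta>0$ is fixed. The initial values of all $w_i,b^l_i,W^l_{ij},a_i$ are independent, and their laws do not depend on $i$, $j$ or the widths. The biases have bounded densities. The $W^l_{ij}$ are centered, with variance $\sigma_0^2$ and finite moments of all orders. The $a_i$ are bounded and centered, with a nondegenerate covariance.
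\end{asm}

\begin{asm}\label{a3}
Either $\sum_x\nabla\ell_x(0)\ne0$, or $L=2$ and $\nabla\ell_x(0)\ne0$ for some $x$.
\end{asm}

Assumption \ref{a1} allows the cross-entropy loss. The class (PL) contains hard tanh, and ReLU or the absolute value capped at any level, for example ReLU6. The class (SM) contains $\tanh$ and the logistic function. Assumption \ref{a3} prevents the wide network from starting at a critical point of the loss. For cross-entropy it always holds when $L=2$, and it holds for $L\ge3$ unless the classes are exactly balanced. In that case it is restored by a generic fixed output bias, absorbed in $\ell_x$.

Nothing is assumed about the trained weights. The decomposition \eqref{model}, the independence of $R$ and $S$, the bounds $1\ll r\ll N$ and the limiting distribution of the spikes will all be conclusions.

\subsection{Motivation: the origin of the spikes}

MP pruning \cite{BSSZ,BBOS} discards the singular values of a weight matrix that lie in the bulk. Its justification starts from \eqref{model}, which agrees with many experiments \cite{MM,TSR} but is adopted in \cite{BBOS} as a supposition. The size of a pruned layer is set by the number of outliers. In \cite{ABK} this number was observed to grow with the width for the middle matrix of a network with $L=2$. One would like to know why it grows, how fast, and what distribution the outliers follow.

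Several works compute outliers from a training rule. Ba et al.\ \cite{Ba} showed that one gradient step creates one spike. Lauditi, Pehlevan and Bordelon \cite{LPB} follow outliers by dynamical mean-field theory; for nonlinear networks they keep the number of updates, and hence the rank, fixed. See also \cite{DD} for spikes induced by a teacher, and \cite{Liu} for the onset of heavy tails in a model of Adam. The mean-field limit of deep networks was constructed, for smooth activations, in \cite{AOY,NP,PN}. These papers do not describe the spectrum of the weights at the scale of the MP edge. We know of no earlier asymptotic formula for a diverging number of outliers in a trained nonlinear deep network.

\section{Main results}\label{sec:results}

Fix $2\le l\le L$ and put
\[
M=N_l,\qquad N=N_{l-1},\qquad W=N^{-1/2}W^l(T),\qquad \sigma^2=\sigma_0^2+\beta^2T .
\]
Let $y,\lambda_+,\theta_*,\Phi,\omega$ be as above, and set
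\[
q=4/7\ \text{ in case (PL)},\qquad q=1/2\ \text{ in case (SM)}.
\]
We write w.h.p.\ for ``with probability tending to one''. The first theorem gives the number, the distribution and the positions of the outliers.

\begin{thm}\label{th:outliers}
Let Assumptions \ref{a1}--\ref{a3} hold. There is a non-random $\gamma\in(0,\infty)$, given by \eqref{gamma}, such that with
\begin{equation}\label{r}
r=\gamma\bigl(\sqrt{MN}/\sigma^2\bigr)^{q/2}
\end{equation}
we have, for every $\lambda>\lambda_+$,
\begin{equation}\label{law}
\frac{\cN(\lambda,W)}{r}\to\Bigl(\frac{\theta_*}{\omega(\lambda)}\Bigr)^q
\end{equation}
in probability. Moreover, if $j=j(N)\to\infty$ and $j\le r$, then in probability
\begin{equation}\label{individual}
s_j(W)\big/\Phi\bigl(\theta_*(r/j)^{1/q}\bigr)\to1 .
\end{equation}
\end{thm}

The second theorem justifies the model \eqref{model} and identifies the spectrum of the signal.

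\begin{thm}\label{th:model}
Let Assumptions \ref{a1}--\ref{a3} hold. On a suitable probability space,
\[
W=N^{-1/2}R+S+E,
\]
where $R$ has centered i.i.d.\ entries of variance $\sigma^2$, the matrix $S$ is independent of $R$, and the Hilbert--Schmidt norm of $E$ is at most $N^\varepsilon$ w.h.p.\ for every $\varepsilon>0$. If $j=j(N)\to\infty$ and $j\le N^{3/10}$, then
\begin{equation}\label{sjS}
s_j(S)=(1+o(1))\sqrt M\,(\gamma/j)^{1/q}
\end{equation}
in probability.
\end{thm}

The last theorem is a guarantee for pruning.

\begin{thm}\label{th:pruning}
Let Assumptions \ref{a1}--\ref{a3} hold and fix $\varepsilon>0$. In each normalized hidden matrix, set to zero the singular values not exceeding its edge $\lambda_+$ plus $\varepsilon$. Then w.h.p.\ the pruned matrices have rank $O(N^{q/2})$, and the output $\tilde f$ of the pruned network satisfies
\[
\sup_x|\tilde f(x)-f(x)|\le CN^{-1/2},
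\]
where the supremum is over all inputs. If one keeps instead the $k$ largest singular values, with $k\to\infty$, the bound is $C(k^{-1/q}+N^{-1/2})$.
\end{thm}

\emph{Remarks}
\begin{enumerate}
\item The right side of \eqref{law} tends to $1$ as $\lambda\downarrow\lambda_+$. In this sense $r$ is the number of outliers. It has order $N^{2/7}$ in case (PL) and $N^{1/4}$ in case (SM). For a square matrix, the fraction of outliers above $\lambda$ tends to $\bigl(2\sigma/(\lambda+\sqrt{\lambda^2-4\sigma^2})\bigr)^q$. The data, the loss and the depth enter only through $\gamma$.
\item The exponents have a simple explanation. The weight update is a time integral of $d(t)\otimes h(t)$. A random path whose increments have $L^2$ size $|t-u|^H$ has principal components of size $j^{-H-1/2}$. For $h$ we have $H=1/2$. In case (PL) a neuron crosses a corner with probability of order $|t-u|^{1/2}$, and then $d$ jumps, so for $d$ we have $H=1/4$. This suggests $s_j(S)\approx\sqrt N j^{-7/4}$, which meets the bulk at $j\approx N^{2/7}$.
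\item The theorems apply to a training set consisting of one point. So a growing number of outliers, and a power-law tail, need not reflect any complexity of the data.
\item The proofs use the injected noise and the boundedness of $\phi$; the uncapped ReLU is not covered. The training set is fixed as $N\to\infty$. In the experiments of \cite{ABK} it is much larger than $N$, and we do not claim that our exponents fit them.
\end{enumerate}

In Section \ref{sec:limit} we construct the infinitely wide network and couple it with SGD. In Section \ref{sec:weyl} we find the asymptotics of the singular values of its weights. The theorems are proved in Section \ref{sec:proofs}, and three auxiliary lemmas in Appendix \ref{app}. Constants $C$ depend only on quantities that are fixed as $N\to\infty$.

\section{Equations for the limiting network}\label{sec:limit}

In this section we show that SGD is close to a system of independent neurons. The coupling is the usual one, see \cite{NP,PN}. The new difficulty is that $\phi'$ is discontinuous in case (PL), while the error must still be almost as small as $N^{-1/2}$.

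Call a real process \emph{regular} if it has the form $Z(t)=Z(0)+\beta'B(t)+\int_0^tV(u)\,du$ on $[0,T]$, where $\beta'>0$, $B$ is a Brownian motion for a filtration $\cF_t$, the drift $V$ is adapted and bounded, and $Z(0)$ is $\cF_0$-measurable with a bounded density. Let $g_t$ be the density of $\beta'B(t)$.

\begin{lem}\label{lem:density}
Let $Z$ be regular.
\begin{itemize}
\item[\rm(i)] The density of $Z(t)$ is bounded uniformly in $t$. For $u<t$, and for any law of $Z(0)$, the conditional density of $Z(t)$ given $\cF_u$ is $g_{t-u}(\,\cdot-Z(u))+O(1)$.
\item[\rm(ii)] Let $\psi(t)$ be adapted, with $|\psi|\le C$ and $|\psi(t)-\psi(u)|\le\Lambda|t-u|^{1/2}$, where $\Lambda\ge1$. For $t>0$ the signed measure $\Ee\{\psi(t);Z(t)\in dw\}$ has a continuous density $\varrho_t[\psi](w)$, and for $t,t'\ge t_0>0$
\[
|\varrho_t[\psi](w)-\varrho_{t'}[\psi](w')|\le C_{t_0}\Lambda\bigl(|w-w'|+|t-t'|^{1/2}\bigr)^{3/4}.
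\]
\end{itemize}
\end{lem}

The proof is in Appendix \ref{app}. Since $B(t)-B(u)$ is independent of $Z(u)$, part (i) gives, for every $c\in\R$,
\begin{equation}\label{crossing}
\Pp\{c\text{ lies between }Z(u)\text{ and }Z(t)\}\le C|t-u|^{1/2}.
\end{equation}

We now write equations that cover finite and infinite networks at once. The neurons of layer $l$ form a probability space $I_l$, and $\langle\cdot\rangle_i$ denotes the average over $i$. These averages replace the normalized sums in \eqref{forward} and \eqref{backward}. In the first layer we merge $(b^1_i,w_i)$ into one vector, again called $b^1_i$, and put $\hat x=(1,x)$. In the other layers $\hat x=1$. Given initial values, paths $B^l_i$ and kernels $R^l_{ij}(t)$, the evolution is
\begin{equation}\label{flow}
\begin{gathered}
W^l_{ij}(t)=R^l_{ij}(t)-\int_0^t\sum_xd^l_ih^{l-1}_j\,du,\qquad
a_i(t)=a_i(0)-\int_0^t\sum_xe\,h^L_i\,du,\\
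b^l_i(t)=b^l_i(0)+\beta B^l_i(t)-\int_0^t\sum_xd^l_i\,\hat x\,du .
\end{gathered}
\end{equation}
For $0<\delta\le1$, a \emph{$\delta$-solution} satisfies \eqref{forward}, \eqref{backward} and \eqref{flow}, for $x\in\mathcal X$ and $t\le T$, up to additive errors at most $\delta$. The equation $d=p\phi'(z)$ is not required when $z$ is within $\delta$ of a corner. A $\delta$-solution is \emph{bounded} if $a,e,h,p,d$, and the $L^2$ norms of all rows and columns of $W^{l,*}_{ij}=\sup_t|W^l_{ij}(t)|$, are at most $C$.

Take two such families, and mark the second with a bar. Omitting the layer index of a neuron, put
\begin{gather*}
D_i(t)=\int_0^t1\wedge\sum_x\bigl(|d_i-\bar d_i|+|h_i-\bar h_i|\bigr)du,\qquad
\cD_l=\langle D_i^2\rangle_{i\in I_l}^{1/2},\\
\cD(t)=\delta+\sum_l\cD_l(t)+\int_0^t1\wedge\sum_x|e-\bar e|\,du,\qquad
U_i=C_1(D_i+\cD),\\
A_i(t)=t+\sum_{x,c}\int_0^t\frac{\one\{|\bar z_i(x)-c|\le U_i\}}{U_i}\,du,\qquad
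\Theta=\sum_l\bigl\langle \exp(C_2A_i(T))\bigr\rangle_{i\in I_l}.
\end{gather*}
In case (SM) the sum over corners is empty.

\begin{lem}\label{lem:stability}
For suitable constants $C_1,C_2$, any two bounded $\delta$-solutions with the same data satisfy
\begin{gather}
|z_i-\bar z_i|+\delta\le U_i,\qquad |W_{ij}-\bar W_{ij}|\le U_i+U_j,\qquad \int_0^t|p_i-\bar p_i|\,du\le CU_i(t),\label{pointwise}\\
\cD(T)\le\delta\exp(C\Theta^L).\label{stability}
\end{gather}
Whether or not the equations hold, if all $\bar z_i(x)$ are regular and $U_i$ is adapted, then $\Ee\exp(C_2A_i(T))\le C$ uniformly in $\delta$.
\end{lem}

This lemma is also proved in Appendix \ref{app}. Let $\Omega_l$ be the probability space of the initial values and the Brownian path of one neuron of layer $l$, with its natural filtration.

\begin{prop}\label{pr:limit}
For $I_l=\Omega_l$ and $R^l=0$, the equations have a bounded adapted exact solution. All its processes $z^l(x)$ are regular, and
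\begin{equation}\label{preg}
|p^l(t)-p^l(u)|\le C|t-u|^{1/2}\ \text{ in case (PL)},\qquad |p^l(t)-p^l(u)|\le C|t-u|\ \text{ in case (SM)}.
\end{equation}
\end{prop}

\begin{proof}
In case (PL), first convolve $\phi$ with a smooth probability density supported in $[-\delta,\delta]$. The equations for $(W,a,b-b(0)-\beta B)$ are then locally Lipschitz in the supremum norm, and Picard iteration gives an adapted local solution. Since $e$ and $h$ are bounded, so are $a$, $p^L$, $d^L$, $W^L$, $p^{L-1},\dots$, in this order. Hence the solution exists on $[0,T]$, with bounds that do not depend on $\delta$.

The processes $z^1(x)$ are regular. Suppose that $z^{l-1}(x)$ is regular, and let $\psi$ be bounded and $\cF_u$-measurable. The function $\phi''$ is bounded in $L^\infty$ or in $L^1$, uniformly in $\delta$. So It\^o's formula and Lemma \ref{lem:density}(i) give
\[
|\Ee\psi\,(h^{l-1}(t)-h^{l-1}(u))|\le C(t-u).
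\]
Taking $\psi=W^l_{i\,\cdot}(u)$, we see that $z^l_i-\beta B^l_i$ is Lipschitz in time. Thus $z^l(x)$ is regular. In the same way $f$, $e$ and $p^L$ are Lipschitz. Next, with $\psi=W^l_{\cdot\,j}(u)p^l(u)$,
\[
|p^{l-1}_j(t)-p^{l-1}_j(u)|\le C(t-u)+C\sup_i|p^l_i(t)-p^l_i(u)|+\bigl|\Ee\psi\,(\phi'(z^l(t))-\phi'(z^l(u)))\bigr|.
\]
In case (PL) the last term is $O(|t-u|^{1/2})$ by \eqref{crossing}, because $\phi'$ has bounded variation. In case (SM) it is $O(t-u)$ by It\^o's formula. This proves \eqref{preg}, uniformly in $\delta$.

It remains to remove the smoothing. The smoothed solutions are bounded $C\delta$-solutions of the original equations. For any two of them $\Theta\le C$, since the averages are now expectations. By Lemma \ref{lem:stability}, along a subsequence $\delta\to0$ and for almost every neuron, $z$ and $h$ converge uniformly in time, while $p$ and $d$ converge in $L^1[0,T]$. Hence $W,a,b,e$ converge too, and by \eqref{preg} $p$ converges uniformly. The limit inherits all the bounds above. In particular $z(t)$ has a density, so it avoids the corners almost surely, and we can pass to the limit in every equation.
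\end{proof}

We call this solution the \emph{limiting network}. Its weights are the kernels
\begin{equation}\label{kernel}
K^l_t(\xi,\zeta)=-\int_0^t\sum_xd^l(\xi;u,x)\,h^{l-1}(\zeta;u,x)\,du,\qquad \xi\in\Omega_l,\ \zeta\in\Omega_{l-1}.
\end{equation}

Return to SGD, and realize the variables $\sqrt\eta\,G$ in \eqref{SGD} as increments of independent Brownian motions $B^l_i$, $B^l_{ij}$. Each neuron then has a label $\xi^l_i\in\Omega_l$. The labels are independent of each other and of
\[
R^l_{ij}(t)=W^l_{ij}(0)+\beta B^l_{ij}(t).
\]

\begin{prop}\label{pr:coupling}
Let $\bar W^l_{ij}(t)=R^l_{ij}(t)+K^l_t(\xi^l_i,\xi^{l-1}_j)$. For every $\varepsilon>0$, w.h.p.
\[
\|W^l(T)-\bar W^l(T)\|_{\HS}\le N^{1/2+\varepsilon}.
\]
\end{prop}

\begin{proof}
Take $I_l=\{1,\dots,N_l\}$ with the uniform measure, and $\delta=N^{-1/2+\varepsilon/2}$ with $\varepsilon<1$. The first family is SGD. The second consists of $\bar W$ and of the processes of the limiting network evaluated at the labels. We check that w.h.p.\ both are bounded $\delta$-solutions.

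By Rosenthal's inequality and a union bound, w.h.p.\ all rows and columns of $\sup_t|R^l_{ij}(t)|$ have bounded mean square, and all its entries are at most $N^{1/8}$. Condition on such paths $R$. Then both families are bounded; for SGD this follows by the downward induction used in Proposition \ref{pr:limit}. SGD satisfies \eqref{forward} and \eqref{backward} exactly. Its error in \eqref{flow} consists of a term $O(\eta)$, a Brownian increment over a time at most $\eta$, and a martingale with at most $T/\eta$ increments of size $O(\eta)$. By Azuma's maximal inequality and $\eta=O(1/N)$, all these errors are $o(\delta)$ w.h.p.

The second family satisfies \eqref{flow} exactly. Its only errors come from replacing expectations by empirical means in the formulas for $z$, $f$ and $p$. We no longer condition on $R$. For fixed $t$, and given the label of the neuron concerned, each error is a mean of centered i.i.d.\ variables with bounded moments of all orders. By Rosenthal's inequality, w.h.p.\ all errors are $o(\delta)$ on a time grid of mesh $N^{-2}$.

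Between neighboring grid points, w.h.p.\ all the Brownian motions vary by at most $N^{-3/4}$. Then $\bar W,\bar a,\bar z,\bar h,\bar f,\bar p$ vary by $O(N^{-3/4})$. So does $\bar d$, except at neurons that are within $CN^{-3/4}$ of a corner at the grid point. By Lemma \ref{lem:density}(i) and Chernoff's bound, w.h.p.\ there are $O(N^{1/4})$ such neurons at each grid point. They contribute $O(N^{-5/8})$ to any mean. So the errors are $o(\delta)$ at all times.

All the processes are adapted to the filtration generated by the initial values, the Brownian motions and the samples drawn so far. By Lemma \ref{lem:stability}, $\Ee\Theta\le C$, and therefore $\cD(T)/\delta$ is bounded in probability. Finally, \eqref{pointwise} gives $\|W^l(T)-\bar W^l(T)\|_{\HS}\le CN\cD(T)$.
\end{proof}

\section{Singular values of the limiting kernel}\label{sec:weyl}

In this section we study the integral operator $\cK\colon L^2(\Omega_{l-1})\to L^2(\Omega_l)$ with kernel $K^l_T$. We write $z,p,d$ for the processes of layer $l$ of the limiting network, and $\tilde z$, $h=\phi(\tilde z)$ for those of layer $l-1$. They take values in $\R^n$, with coordinates indexed by $x\in\mathcal X$.

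We follow the scheme of Birman and Solomyak \cite{BS}: cut the time interval into blocks, freeze the coefficients, and control the error by piecewise constant approximation. The tools are the standard inequalities
\begin{equation}\label{KyFan}
s_{i+j-1}(A+A')\le s_i(A)+s_j(A'),\quad s_{i+j-1}(AA')\le s_i(A)s_j(A'),\quad s_j(A)\le j^{-1/2}\|A\|_{\HS}.
\end{equation}
By the first one, a perturbation with $s_j=o(j^{-a})$ does not change an asymptotic relation $s_j\sim Cj^{-a}$.

For a process $X$, define $J_X\colon L^2(\Omega)\to L^2([0,T];\R^n)$ by $(J_X\psi)(t)=\Ee\psi X(t)$. Then $\|J_X\|_{\HS}^2=\int\Ee|X(t)|^2dt$, and $J_XJ_X^*$ has the kernel $\Ee X(t)X(u)^\top$. By \eqref{kernel},
\[
\cK=-J_d^*J_h .
\]
By polar decomposition, $J_X^*J_Y$ has the same nonzero singular values as $(J_XJ_X^*)^{1/2}(J_YJ_Y^*)^{1/2}$.

Put $H_h=1/2$. Put $H_d=1/4$ in case (PL) and $H_d=1/2$ in case (SM), so that $1/q=H_d+H_h+1$. The behavior of $d$ and $h$ on a short block is described by two kernels on $[0,1]^2$,
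\[
Q_{1/2}(u,v)=\min(u,v),\qquad Q_{1/4}(u,v)=\sqrt{2/\pi}\,\bigl(\sqrt{u+v}-\sqrt{|u-v|}\bigr).
\]
The second is familiar from the current of independent particles \cite{Se}. For $u,v\in(0,1]$, let
\[
\Gamma_{u,v}(w,w')=\Cov\bigl(\one\{w+B(u)>0\},\one\{w'+B(v)>0\}\bigr).
\]
This function is continuous in $(w,w')$, and $|\Gamma_{u,v}|\le \exp(-(w^2+w'^2)/4)$ by the Cauchy--Schwarz inequality. If $B'$ is an independent copy of $B$, the identity $\int(\one\{w+a>0\}-\one\{w+a'>0\})^2dw=|a-a'|$ gives
\begin{equation}\label{Gamma}
\int\Gamma_{u,v}(w,w)\,dw=\tfrac12\Ee|B(u)-B'(v)|-\tfrac12\Ee|B(u)-B(v)|=\tfrac12Q_{1/4}(u,v).
\end{equation}
In particular $Q_{1/4}$, like $Q_{1/2}$, defines a nonnegative operator on $L^2[0,1]$. The next lemma is proved in Appendix \ref{app}.

\begin{lem}\label{lem:model}
The operator $\cG=Q_{H_d}^{1/2}Q_{1/2}^{1/2}$ satisfies $s_j(\cG)\sim(\pi j)^{-1/q}$.
\end{lem}

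We now define the local amplitudes of $h$ and $d$. With all processes taken at time $t$, let
\begin{align*}
\Sigma_h(t)_{xx'}&=\beta^2(\hat x\cdot\hat x')\,\Ee\phi'(\tilde z(x))\phi'(\tilde z(x')),\\
\Sigma_d(t)_{xx'}&=\beta^2\,\Ee p(x)p(x')\phi''(z(x))\phi''(z(x'))\qquad\text{in case (SM)}.
\end{align*}
Here $\hat x$ refers to layer $l-1$. Case (PL) needs more care, because a neuron may reach corners on two inputs at the same moment. Fix inputs $x,x'$ and corners $c,c'$, and put
\[
Z=z(x)-c,\qquad Y=z(x')-c'-Z,\qquad P=p(x)p(x'),\qquad \chi(w)=1\wedge(2-|w|)_+ .
\]
Since $l\ge2$, the Brownian parts in $Y$ cancel, and $Y$ is Lipschitz in time. So for $\rho\le1$ the weight $P\chi(Y/\rho)$ satisfies Lemma \ref{lem:density}(ii) with $\Lambda=C\rho^{-1/2}$. Define
\begin{equation}\label{SigmaPL}
\alpha^{cc'}_{xx'}(t)=\lim_{\rho\downarrow0}\varrho_t[P\chi(Y/\rho)](0),\qquad
\Sigma_d(t)_{xx'}=\frac\beta2\sum_{c,c'}\kappa_c\kappa_{c'}\alpha^{cc'}_{xx'}(t).
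\end{equation}
The limit exists, because the expression is monotone in $\rho$ when $P$ is replaced by $1$ or by $P+C\ge0$.

\begin{lem}\label{lem:local}
In case (PL), let $t>0$, $\epsilon\to0$ and $t_\epsilon=t+O(\epsilon^2)$. With $P,Z,Y$ taken at time $t_\epsilon$,
\[
\frac1\epsilon\,\Ee P\,\Gamma_{u,v}\Bigl(\frac Z\epsilon,\frac{Z+Y}\epsilon\Bigr)\to\frac12\,\alpha^{cc'}_{xx'}(t)\,Q_{1/4}(u,v).
\]
The left side is bounded uniformly in all the parameters.
\end{lem}

\begin{proof}
The bound follows from Lemma \ref{lem:density}(i). Let $\chi_1=\chi(Y/\epsilon^{4/3})$ and $\chi_2=\chi(Y/\epsilon^{1/2})$. For $k=1,2$, Lemma \ref{lem:density}(ii) with $\Lambda=C\epsilon^{-2/3}$ gives
\begin{equation}\label{twoscales}
\varrho_{t_\epsilon}[P\chi_k](\epsilon w)=\varrho_t[P\chi_k](0)+O\bigl(\epsilon^{1/12}(1+|w|)\bigr)\to\alpha^{cc'}_{xx'}(t).
\end{equation}
Likewise, with $1$ in place of $P$, the limits for $k=1$ and $k=2$ exist and agree.

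Split the expectation by means of $1=\chi_1+(\chi_2-\chi_1)+(1-\chi_2)$. In the first part $|Y|/\epsilon\le2\epsilon^{1/3}$. By dominated convergence we may drop $Y$ from the argument of $\Gamma_{u,v}$, and then \eqref{twoscales} and \eqref{Gamma} give the stated limit. The second part is at most $C\epsilon^{-1}\Ee(\chi_2-\chi_1)\exp(-Z^2/4\epsilon^2)$, which tends to zero because the two limits agree. In the third part $|Y|\ge\epsilon^{1/2}$, so $|\Gamma_{u,v}|\le\exp(-1/8\epsilon)$.
\end{proof}

Taking $u=v=1$ shows that $\Sigma_d(t)$ is a limit of covariance matrices. It is therefore symmetric and nonnegative. Both $\Sigma_d$ and $\Sigma_h$ are bounded in $t$, and we define
\begin{equation}\label{gamma}
\gamma=\gamma_l=\frac1\pi\int_0^T\sum_{i=1}^ns_i\bigl(\Sigma_d(t)^{1/2}\Sigma_h(t)^{1/2}\bigr)^q\,dt .
\end{equation}

Cut $[0,T]$ into $m$ blocks of length $\tau=T/m$. Let $[t]$ be the left end of the block containing $t$.

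\begin{lem}\label{lem:blocks}
Let $X$ be $d$ or $h$, and $H=H_X$. Then $s_j(J_X)\le Cj^{-H-1/2}$. Moreover, there are processes $X_m$ with the following properties.
\begin{itemize}
\item[\rm(i)] $\Ee X_m(t)X_m(t')^\top=0$ if $t$ and $t'$ lie in different blocks.
\item[\rm(ii)] The matrices $\tau^{-2H}\Ee X_m([t]+\tau u)X_m([t]+\tau v)^\top$ are uniformly bounded. For $0<t<T$ and $u,v\in(0,1)$ they converge to $\Sigma_X(t)Q_H(u,v)$ as $m\to\infty$.
\item[\rm(iii)] For each $k\ge1$ and all $m\ge m_0(k)$, we have $s_{(n+1)mk}(J_X-J_{X_m})\le Ck^{-1/4}(mk)^{-H-1/2}$.
\end{itemize}
\end{lem}

\begin{proof}
If a process $X'$ is constant on each of $j$ fixed intervals covering $[0,T]$, then $J_{X'}$ has rank at most $nj$. So, for any process $X$,
\begin{equation}\label{approx}
s_{(n+1)j}(J_X)^2\le\frac1j\int_0^T\Ee|X-X'|^2dt .
\end{equation}
By \eqref{crossing} and \eqref{preg}, $\Ee|X(t)-X(u)|^2\le C|t-u|^{2H}$. This gives the first assertion. Write $\Delta B=B(t)-B([t])$.

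Suppose that $H=1/2$. Put $h_m(t)=\beta\phi'(\tilde z([t]))\,\hat x\cdot\Delta B$ and, in case (SM), $d_m(t)=\beta p([t])\phi''(z([t]))\Delta B$. Properties (i) and (ii) are immediate, since $\Sigma_X$ is continuous. We claim that
\[
\Ee|X(t)-X([t])-X_m(t)|^2\le C\tau^{3/2}.
\]
In case (SM) this follows from Taylor's formula. In case (PL) the remainder is $O(\tau)$ unless $\tilde z([t])$ is within $C(\tau+|\Delta B|)$ of a corner, and then it is $O(\tau+|\Delta B|)$. So the claim follows from Lemma \ref{lem:density}(i). Now \eqref{approx} gives $s_{(n+1)m}(J_X-J_{X_m})\le Cm^{-5/4}$, which implies (iii).

Suppose that $H=1/4$. Put
\[
d^\circ(t)=p([t])\,\phi'(z([t])+\beta\Delta B),\qquad \mu(t)=\Ee\{d^\circ(t)\mid\cF_{[t]}\},\qquad d_m=d^\circ-\mu .
\]
Property (i) holds by conditioning. Property (ii) is Lemma \ref{lem:local} with $\epsilon=\beta\sqrt\tau$. The arguments of $\phi'$ in $d$ and $d^\circ$ differ by $O(\tau)$, so $\Ee|d-d^\circ|^2\le C\tau$. Further, with $\Psi$ the standard normal distribution function,
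\[
\mu([t]+\tau u)=p([t])\sum_c\kappa_c\Psi\Bigl(\frac{z([t])-c}{\beta\sqrt{\tau u}}\Bigr).
\]
The norm of $\partial_u\Psi(w/\sqrt u)$ in $L^2(dw)$ equals $Cu^{-3/4}$. Since $z([t])$ has bounded marginal densities,
\[
\Ee|\mu([t]+\tau u)-\mu([t]+\tau v)|^2\le C\sqrt\tau\,|u^{1/4}-v^{1/4}|^2 .
\]
Cut each block into $k$ equal parts and freeze $\mu$ on each part. The mean square error is at most $C\sqrt\tau\,k^{-3/2}\sum_{i\le k}i^{-3/2}$. For large $m$, \eqref{approx} now gives $s_{(n+1)mk}(J_d-J_{d_m})\le Ck^{-1/2}(mk)^{-3/4}$.
\end{proof}

\begin{prop}\label{pr:weyl}
Under Assumptions \ref{a1} and \ref{a2}, $\theta^q\cN(\theta,\cK)\to\gamma$ as $\theta\downarrow0$.
\end{prop}

\begin{proof}
Let $\cK_m=-J_{d_m}^*J_{h_m}$. By Lemma \ref{lem:blocks}(i), both covariance operators are block diagonal. Rescale each block to $[0,1]$. The block containing $t$ then contributes to $\cK_m$ the singular values of $\tau^{1/q}\cG_m(t)$, where $\cG_m(t)$ is the product of the square roots of the two operators with the kernels in (ii). These kernels converge boundedly. Hence $\cG_m(t)$ is bounded in Hilbert--Schmidt norm and converges in operator norm to
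\[
\cG(t)=\bigl(\Sigma_d(t)^{1/2}\Sigma_h(t)^{1/2}\bigr)\otimes\cG .
\]
Therefore
\begin{equation}\label{blockcount}
\tau\,\cN(\lambda\tau^{1/q},\cK_m)=\int_0^T\cN(\lambda,\cG_m(t))\,dt\to\mathcal M(\lambda):=\int_0^T\cN(\lambda,\cG(t))\,dt
\end{equation}
at each continuity point of the monotone function $\mathcal M$. By Lemma \ref{lem:model} and dominated convergence, $\lambda^q\mathcal M(\lambda)\to\gamma$ as $\lambda\downarrow0$.

On the other hand, Lemma \ref{lem:blocks} and \eqref{KyFan} give, for large $m$,
\[
s_{Cmk}(\cK-\cK_m)\le Ck^{-1/4}(mk)^{-1/q}.
\]
Take $\lambda$ small, $k=\lceil\lambda^{-9q/10}\rceil$ and $\theta_m=\lambda\tau^{1/q}$. The index on the left is at most $C\lambda^{q/10}\theta_m^{-q}$. The right side is at most $C\lambda^{9q/40-1/10}\theta_m$, and this exponent is positive since $q\ge1/2$. By \eqref{KyFan} and \eqref{blockcount}, the upper and lower limits of $\theta_m^q\cN(\theta_m,\cK)$ as $m\to\infty$ both tend to $\gamma$ as $\lambda\downarrow0$. Since $\theta_{m+1}/\theta_m\to1$, they coincide with the upper and lower limits of $\theta^q\cN(\theta,\cK)$ as $\theta\downarrow0$.
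\end{proof}

Contributions of different training points could cancel in \eqref{gamma}. We show that a complete cancellation is impossible.

\begin{prop}\label{pr:positive}
Under Assumptions \ref{a1}--\ref{a3}, $\gamma_l>0$ for all $2\le l\le L$ and all $T>0$.
\end{prop}

\begin{proof}
We first note that for $t>0$ the support of the law of $(p(t),z(t))$ is invariant under adding the same number $b$ to all coordinates of $z$. Indeed, for $u<t$ close to $t$, the pair $(p(u),z(u))$ is near a given point of this support with positive probability. Independently, $\beta(B(t)-B(u))$ is near $b$ with positive probability. All other changes on $[u,t]$ are $O(\sqrt{t-u})$. The same invariance holds for the support of $\tilde z(t)$.

Suppose that $\gamma_l=0$. Then $\Sigma_d(t)\Sigma_h(t)=0$ for almost every $t$. Fix such a $t>0$ and let $\mathcal V=\ker\Sigma_d(t)$. Since $\Sigma_h\ge\beta^2\Ee\phi'(\tilde z)\phi'(\tilde z)^\top$, we have $\phi'(\tilde z(t))\in\mathcal V$ almost surely. By the invariance of the support, almost surely
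\begin{equation}\label{inkernel}
\phi'(\tilde z(t)+b')\in\mathcal V\quad\text{for all but finitely many }b'.
\end{equation}
We claim that for $v\in\mathcal V$ the function
\[
F_t(b)=\sum_xv(x)\,p(t,x)\,\phi'(z(t,x)+b)
\]
almost surely vanishes. It is integrable, so it is enough to show that $F_t'=0$. In case (SM), $\beta^2\Ee F_t'(0)^2=v^\top\Sigma_dv=0$, and the invariance of the support gives $F_t'\equiv0$.

In case (PL), let $G$ be an independent standard Gaussian, and put
\[
\Xi_\epsilon=\Ee_G\{GF_t(\epsilon G)\}=\sum_{x,c}v(x)\kappa_c\,p(t,x)\,\Psi'\Bigl(\frac{z(t,x)-c}\epsilon\Bigr).
\]
We have $\Xi_\epsilon^2\le\Var_GF_t(\epsilon G)$. By Lemma \ref{lem:local} and $v^\top\Sigma_dv=0$, this gives $\Ee\Xi_\epsilon^2=o(\epsilon)$. By Lemma \ref{lem:density}(i), $\Ee|\Xi_\epsilon|^{1/2}\le C\epsilon$. H\"older's inequality yields
\[
\Ee|\Xi_\epsilon|\le(\Ee|\Xi_\epsilon|^{1/2})^{2/3}(\Ee\Xi_\epsilon^2)^{1/3}=o(\epsilon).
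\]
Condition $\Xi_\epsilon/\epsilon$ on $\cF_u$, where $0<u<t$, and let $\epsilon\to0$. Using Lemma \ref{lem:density}(i) and \eqref{preg}, we obtain almost surely
\[
\Bigl|\sum_{x,c}v(x)\kappa_c\,p(u,x)\,g_{t-u}(z(u,x)-c)\Bigr|\le C,
\]
with $C$ independent of $u$. By the invariance of the support at time $u$, the same holds with $z+b$ in place of $z$. In other words, $\|F_u'*g_{t-u}\|_\infty\le C$. Letting $u\uparrow t$, we find that the distribution $F_t'$ is a bounded function. But it is a finite sum of atoms, so it is zero. The claim is proved.

Apply the claim to a basis of $\mathcal V$ and use \eqref{inkernel}. For almost every pair of neurons,
\[
\sum_xp(x)\,\phi'(z(x)+b)\,\phi'(\tilde z(x)+b')=0\quad\text{for almost all }b,b'.
\]
Take the Fourier transform in $(b,b')$. The transform of $\phi'$ is nonzero on an open set, and a finite exponential sum that vanishes on an open set vanishes identically. Hence
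\begin{equation}\label{atoms}
\sum_xp(x)\,\delta_{(z(x),\tilde z(x))}=0
\end{equation}
as a measure on $\R^2$.

Let $L=2$. For $x\ne x'$, the difference $\tilde z(x)-\tilde z(x')=w\cdot(x-x')$ has a density by Lemma \ref{lem:density}(i). So the atoms in \eqref{atoms} are distinct, and $a(t)\cdot e(t,x)=0$ for every $x$. Let $t\downarrow0$. Since $f=0$ at time zero and $a(0)$ has a nondegenerate covariance, we get $\nabla\ell_x(0)=0$ for every $x$. This contradicts Assumption \ref{a3}.

For general $L$, \eqref{atoms} gives $\sum_xp^l(x)=0$ and $\sum_xd(x)h(x)=0$ for almost every $t$. The second identity shows that $K^l_t=0$ on $[0,T]$, so $h^l$ does not depend on $x$. If $l<L$, then
\[
\frac{d}{dt}\Ee(K^{l+1}_t)^2=-2\Ee\sum_xp^l(x)h^l(x)=0 .
\]
Thus $K^{l+1}_T=0$, and $\gamma_{l+1}=0$ by Proposition \ref{pr:weyl}. Repeating the argument, we reach $\sum_xp^L(x)=0$. At $t=0$ this gives $\sum_x\nabla\ell_x(0)=0$, again a contradiction.
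\end{proof}

\section{Proofs of Theorems \ref{th:outliers}--\ref{th:pruning}}\label{sec:proofs}

In this section we pass from the operator $\cK$ to the finite matrices.

\begin{proof}[Proof of Theorem \ref{th:model}]
Put $R=R^l(T)$ and $S_{ij}=N^{-1/2}K^l_T(\xi^l_i,\xi^{l-1}_j)$. In view of Proposition \ref{pr:coupling}, only \eqref{sjS} remains to be proved.

Define $\hat J_d\colon\R^M\to L^2([0,T];\R^n)$ by $\hat J_dv=M^{-1/2}\sum_iv_i\,d(\xi^l_i)$, and define $\hat J_h$ on $\R^N$ in the same way. Then $S=-\sqrt M\,\hat J_d^*\hat J_h$. The operator $\Delta_X=\hat J_X\hat J_X^*-J_XJ_X^*$ is a mean of centered i.i.d.\ operators of bounded Hilbert--Schmidt norm, so $\Ee\|\Delta_X\|_{\HS}^2\le C/N$. Hence, w.h.p.,
\[
s_j(\Delta_X)\le N^{-0.49}j^{-1/2}\le N^{-0.04}j^{-2H_X-1}\qquad\text{for all }j\le N^{3/10}.
\]
In particular $s_j(\hat J_X)\le Cj^{-H_X-1/2}$ in this range. Now
\[
M^{-1}S^\top S=\hat J_h^*J_dJ_d^*\hat J_h+\hat J_h^*\Delta_d\hat J_h ,
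\]
and the first term has the same nonzero eigenvalues as
\[
J_d^*\hat J_h\hat J_h^*J_d=\cK\cK^*+J_d^*\Delta_hJ_d .
\]
By \eqref{KyFan}, both terms containing $\Delta$ satisfy $s_j\le CN^{-0.04}j^{-2/q}$ in the same range. By Propositions \ref{pr:weyl} and \ref{pr:positive}, $s_j(\cK\cK^*)\sim(\gamma/j)^{2/q}$ with $\gamma>0$. Apply \eqref{KyFan} with the index shifted by $\lceil\varepsilon j\rceil$ and let $\varepsilon\to0$. This gives \eqref{sjS}.
\end{proof}

By \eqref{r}, formula \eqref{sjS} can be written as $s_j(S)=(1+o(1))\theta_*(r/j)^{1/q}$. Since $r=o(N^{3/10})$, for every fixed $\theta>0$
\begin{equation}\label{countS}
\cN(\theta,S)/r\to(\theta_*/\theta)^q\quad\text{in probability}.
\end{equation}

To add the noise we use two known facts. Let
\[
X=N^{-1/2}R,\qquad \mathcal H=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}.
\]
First, $\|X\|\to\lambda_+$ in probability \cite{YBK}. Second, fix $\lambda>\lambda_+$ and a small $\epsilon>0$, and put $w=\lambda+i\epsilon$. The anisotropic law \cite[Theorems 3.6 and 3.7]{KY} implies that for large $N$ and any non-random unit vectors $v,v'$,
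\begin{equation}\label{iso}
\Pp\Bigl\{\bigl|v^\top\bigl((w-\mathcal H)^{-1}-\diag(m_1I_M,m_2I_N)\bigr)v'\bigr|>N^{-0.4}\Bigr\}\le N^{-1}.
\end{equation}
Here $m_1(w),m_2(w)$ are the MP resolvents, that is, the analytic solutions with $m_k\sim1/w$ at infinity of
\begin{equation}\label{MP}
1/m_1=w-\sigma^2m_2,\qquad 1/m_2=w-\sigma^2(M/N)\,m_1 .
\end{equation}
At $w=\lambda$ they are positive, and \eqref{MP} and \eqref{Phi} give $(m_1m_2)^{-1/2}\to\omega(\lambda)$.

The next lemma is the inertia argument of \cite{Hu,Sh}, in a form that needs no bound on $\|S\|$.

\begin{lem}\label{lem:BBP}
For $\lambda>\lambda_+$ and small $\varepsilon>0$, w.h.p.
\[
\cN(\omega(\lambda)+\varepsilon,S)\le\cN(\lambda,X+S)\le\cN(\omega(\lambda)-\varepsilon,S).
\]
\end{lem}

\begin{proof}
Deleting the singular values of $S$ below a small constant moves those of $X+S$ by at most that constant. By \eqref{countS} and the continuity of $\omega$, we may therefore assume that $S$ has rank $k\le N^{3/10}$. Condition on $S$, and write its singular value decomposition as $S=V_1S_0V_2^\top$ with $S_0$ of size $k\times k$. Put
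\[
V=V_1\oplus V_2,\qquad \mathcal J=\begin{pmatrix}0&S_0\\S_0&0\end{pmatrix},\qquad \mathcal R(w)=V^\top(w-\mathcal H)^{-1}V .
\]
When $\|X\|<\lambda$, the number of eigenvalues of $\mathcal H+V\mathcal JV^\top$ above $\lambda$ equals the number of eigenvalues of $\mathcal R(\lambda)^{1/2}\mathcal J\mathcal R(\lambda)^{1/2}$ above $1$. So $\cN(\lambda,X+S)$ is the number of positive eigenvalues of $\mathcal J-\mathcal R(\lambda)^{-1}$.

Apply \eqref{iso} to the $4k^2$ entries of $\mathcal R(w)$. We obtain $\|\mathcal R(w)-\diag(m_1I_k,m_2I_k)\|\le2N^{-0.1}$ w.h.p. Also $\|\mathcal R(w)-\mathcal R(\lambda)\|\le C\epsilon$ w.h.p., and $\epsilon$ is arbitrary. Hence for every $\epsilon'>0$, w.h.p., the matrix $\mathcal J-\mathcal R(\lambda)^{-1}$ lies between the two direct sums over $j$ of the blocks
\[
\begin{pmatrix}-1/m_1(\lambda)\pm\epsilon'&s_j(S)\\ s_j(S)&-1/m_2(\lambda)\pm\epsilon'\end{pmatrix}.
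\]
For small $\epsilon'$ such a block has one positive eigenvalue if $s_j(S)^2>(1/m_1\mp\epsilon')(1/m_2\mp\epsilon')$, and none otherwise. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:outliers}]
For each $\varepsilon>0$ we have $\cN(\varepsilon,E)\le\varepsilon^{-2}\|E\|_{\HS}^2=o(r)$ in probability. Thus \eqref{law} follows from \eqref{KyFan}, Lemma \ref{lem:BBP} and \eqref{countS}.

To prove \eqref{individual}, we may assume that $j/r\to\rho\in[0,1]$. The right side of \eqref{law} is continuous and decreases strictly from $1$ to $0$. This settles the case $0<\rho<1$, and gives the upper bound for $\rho=1$. The matrix $S+E$ has $o(N)$ singular values above any positive level, so $W$ obeys the MP law. Since $j=o(N)$, we get $s_j(W)\ge\lambda_+-o(1)$, which is the lower bound for $\rho=1$.

If $\rho=0$, then $s_j(S)\to\infty$ while $\|X\|$ stays bounded. Moreover,
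\[
s_{\lceil\varepsilon j\rceil}(E)\le(\varepsilon j)^{-1/2}\|E\|_{\HS}=o\bigl((r/j)^{1/2}\bigr)=o(s_j(S)).
\]
By \eqref{KyFan} and \eqref{sjS}, $s_j(W)/s_j(S)\to1$. It remains to note that $\Phi(\theta)/\theta\to1$ as $\theta\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:pruning}]
The bound on the ranks follows from \eqref{law}. Equip each layer with the norm $\|v\|=\langle v_i^2\rangle_i^{1/2}$. The map $v\mapsto W^lv/N_{l-1}$ has norm $s_1(W)/\sqrt M$. This is bounded w.h.p.\ by Theorem \ref{th:model}, since the kernel $K^l_T$ is bounded. Pruning does not increase this norm. It changes the map by an operator of norm $\epsilon_l=s/\sqrt M$, where $s$ is the largest discarded singular value. Since $\phi$ is bounded and Lipschitz, the activations $\tilde h^l$ of the pruned network satisfy, for every input,
\[
\tilde h^1=h^1,\qquad\|\tilde h^l-h^l\|\le C\|\tilde h^{l-1}-h^{l-1}\|+C\epsilon_l .
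\]
The output weights are bounded, so $|\tilde f-f|\le C\sum_l\epsilon_l$. For MP pruning, $\epsilon_l\le CN^{-1/2}$. For pruning to rank $k$, \eqref{individual} with $j=\min(k,\lfloor r\rfloor)$ gives $\epsilon_l\le C(k^{-1/q}+N^{-1/2})$ w.h.p.
\end{proof}

\appendix
\section{Proofs of auxiliary lemmas}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:density}]
Let $\psi$ be bounded and $\cF_u$-measurable. For $t\ge u$ put
\[
\mu_t(dw)=\Ee\{\psi;Z(t)\in dw\},\qquad \nu_t(dw)=\Ee\{\psi V(t);Z(t)\in dw\}.
\]
It\^o's formula for $v\mapsto(g_{t-v}*F)(Z(v))$, with a test function $F$, gives
\begin{equation}\label{Duhamel}
\mu_t=g_{t-u}*\mu_u-\int_u^tg_{t-v}'*\nu_v\,dv .
\end{equation}

(i) Let $\psi\ge0$, so that $|\nu_v|\le C\mu_v$. Let $m(t)$ be the supremum of the convolution of $\mu_t$ with a fixed bounded probability density. It is finite, and by \eqref{Duhamel}
\[
m(t)\le\|g_{t-u}*\mu_u\|_\infty+C\int_u^t(t-v)^{-1/2}m(v)\,dv .
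\]
Iterate this once and apply Gronwall's lemma. For $u=0$ and $\psi=1$ we get $m(t)\le C$. In general we get $m(t)\le C(t-u)^{-1/2}\Ee\psi$. The constants do not depend on the auxiliary density, so the same bounds hold for the density of $\mu_t$. The integral in \eqref{Duhamel} is then at most $C\Ee\psi\int_u^t(t-v)^{-1/2}(v-u)^{-1/2}dv\le C\Ee\psi$. Since $\psi\geq0$ is arbitrary, (i) follows.

(ii) Now let $\psi$ have any sign. By (i), $\mu_v$ and $\nu_v$ have densities bounded by $C\|\psi\|_\infty$. We also have
\[
\|g_t(\cdot+w)-g_t\|_1\le C|w|^{3/4}t^{-3/8},\qquad\|g'_t(\cdot+w)-g'_t\|_1\le C|w|^{3/4}t^{-7/8}.
\]
So \eqref{Duhamel} shows that the density of $\mu_t$ is $\frac34$-H\"older, with constant $C\|\psi\|_\infty(t-u)^{-3/8}$. For the process $\psi(t)$ of the lemma, put $t_k=t(1-2^{-k})$ and write
\[
\psi(t)=\psi(0)+\sum_{k\ge1}\bigl(\psi(t_k)-\psi(t_{k-1})\bigr).
\]
The $k$th term is $\cF_{t_k}$-measurable and at most $C\Lambda2^{-k/2}$. It contributes at most $C\Lambda t^{-3/8}2^{-k/8}$ to the H\"older constant, and these contributions are summable. This is the estimate in $w$. For $t'>t$, replace $\psi(t')$ by $\psi(t)$ and use \eqref{Duhamel} on $[t,t']$. We obtain
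\[
\varrho_{t'}[\psi]=g_{t'-t}*\varrho_t[\psi]+O\bigl(\Lambda\sqrt{t'-t}\bigr),
\]
which gives the estimate in time.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stability}]
The occupation functional $A_i$ takes the place of a Lipschitz constant. This idea comes from the local time method for stochastic equations \cite{LG}.

By \eqref{flow} and boundedness,
\[
|b_i-\bar b_i|+|a_i-\bar a_i|\le C(D_i+\cD),\qquad|W_{ij}-\bar W_{ij}|\le C(D_i+D_j+\delta).
\]
The Cauchy--Schwarz inequality in \eqref{forward} gives
\[
|z^l_i-\bar z^l_i|\le C(D_i+\cD)+C\bigl\langle|h^{l-1}_j-\bar h^{l-1}_j|^2\bigr\rangle_j^{1/2}.
\]
By induction on $l$, we obtain the first two bounds in \eqref{pointwise} for large $C_1$. We also get $|h_i-\bar h_i|\le CU_i$ and $|e-\bar e|\le C\cD$.

Next, $|p^L_j-\bar p^L_j|\le CU_j$, and for $l<L$
\[
|p^l_j-\bar p^l_j|\le CU_j+\bigl\langle W^{l+1,*}_{ij}\,|d^{l+1}_i-\bar d^{l+1}_i|\bigr\rangle_i .
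\]
Integrate in time first, and only then apply the Cauchy--Schwarz inequality. With $\cD_{L+1}=0$, this gives
\begin{equation}\label{pint}
\int_0^t|p^l_j-\bar p^l_j|\,du\le C\int_0^tU_j\,du+C\cD_{l+1}(t),
\end{equation}
which contains the third bound in \eqref{pointwise}.

In case (PL), suppose that $\bar z_i$ is farther than $U_i$ from all corners. Then $z_i$ and $\bar z_i$ lie on the same linear piece, farther than $\delta$ from its ends. So in both cases
\[
|d_i-\bar d_i|\le C|p_i-\bar p_i|+CU_i+C\sum_c\one\{|\bar z_i-c|\le U_i\}.
\]
Together with \eqref{pint}, this yields, for $i\in I_l$,
\[
D_i(t)\le C\int_0^t(D_i+\cD)\,dA_i+C\cD_{l+1}(t).
\]
Apply Gronwall's lemma with respect to $dA_i$, and square the result:
\[
D_i(t)^2\le C\exp(CA_i(T))\Bigl(\int_0^t\cD^2\,dA_i+\cD_{l+1}(t)^2\Bigr).
\]
Average over $i$. If $C_2$ is large, we get
\[
\cD_l(t)^2\le\int_0^t\cD^2\,d\mathfrak m+C\Theta\,\cD_{l+1}(t)^2,
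\]
where $\mathfrak m$ is an atomless measure on $[0,T]$ of mass at most $C\Theta$. We may take the same $\mathfrak m$ for all $l$, and assume that it dominates Lebesgue measure. Descending from $l=L$, we arrive at
\[
\cD(t)^2\le C\delta^2+C\Theta^{L-1}\int_0^t\cD^2\,d\mathfrak m .
\]
A second application of Gronwall's lemma gives \eqref{stability}.

For the last assertion, put $Z=\bar z_i(x)-c$ and $F(Z,U)=\sqrt{Z^2+U^2}$. The first derivatives of $F$ are bounded by $1$, and
\[
\partial_Z^2F=\frac{U^2}{(Z^2+U^2)^{3/2}}\ge\frac{\one\{|Z|\le U\}}{2^{3/2}\,U}.
\]
By its definition, $U_i$ is positive, continuous, nondecreasing and bounded by a constant. It\^o's formula for $F(Z,U_i)$ therefore gives
\[
\int_0^T\frac{\one\{|Z|\le U_i\}}{U_i}\,du\le C\Bigl(1+|B(T)|+\Bigl|\int_0^T\partial_ZF\,dB\Bigr|\Bigr).
\]
The right side has Gaussian tails, uniformly in $\delta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:model}]
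The operator $Q_{1/2}$ has eigenfunctions $\sqrt2\sin(\nu_ju)$ and eigenvalues $\nu_j^{-2}$, where $\nu_j=\pi(j-\frac12)$. This settles case (SM).

The operator $Q_{1/2}^{3/4}$ has the kernel $F(u-v)-F(u+v)$, where $F(w)=\sum_j\nu_j^{-3/2}\cos(\nu_jw)$. By the expansion of the polylogarithm \cite[25.12.12]{DLMF}, the function $\sum_{k\ge1}k^{-3/2}\cos(k\theta)+\sqrt{2\pi|\theta|}$ is smooth for $|\theta|<2\pi$. Extracting the odd $k$, we find that $F(w)+\sqrt{2|w|/\pi}$ is smooth on $(-2,2)$. Also $F(2-w)=-F(w)$.

Hence the kernel of $Q_{1/4}-Q_{1/2}^{3/4}$ has a derivative in $u$ of size $O((2-u-v)^{-1/2})$, which is square integrable on $[0,1]^2$. Up to rank one, this difference is thus the product of the integration operator and a Hilbert--Schmidt operator. Its singular values are $O(j^{-1})\,o(j^{-1/2})=o(j^{-3/2})$. By \eqref{KyFan}, $\cG^*\cG=Q_{1/2}^{1/2}Q_{1/4}Q_{1/2}^{1/2}$ differs from $Q_{1/2}^{7/4}$ by an operator with singular values $o(j^{-7/2})$. Therefore $s_j(\cG)^2\sim(\pi j)^{-7/2}$.
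\end{proof}

\end{document}
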